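# One Receiver Suffices for Seismic Source Inversion in a Layered Half-Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Bayesian design of seismic arrays relies on a misfit Hessian that is assumed to be nonsingular. We ask how few receivers this requires, and how much of their record is needed. For a point moment tensor source beneath homogeneous elastic layers, in two or three dimensions, we prove that an arbitrarily short record of the first P arrival at one surface receiver determines the location and, up to scale, the moment tensor. The source time function may be arbitrary and unknown. The exceptional sources form an explicit null set, which is optimal for double couples in three dimensions. For a Gaussian time function, one receiver gives a nonsingular Hessian outside this set, and the Laplace approximation of the expected information gain is valid for every nonempty array. The proof continues the first arrival analytically in time to the Rayleigh pole.

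**Keywords:** Seismic source inversion, Single station, Uniqueness, Cagniard–de Hoop method, Bayesian experimental design, Information gain

## 1. Introduction

A small earthquake is described by a location, a moment tensor and a time function, which are inferred from recorded ground motion. Long, Motamed and Tempone [1] choose the number and positions of the receivers by maximizing a Laplace approximation of the expected information gain. Their error estimates involve only the product of the number of receivers and the number of time samples. This suggests a question: can time samples replace the array altogether? Counting does not decide it. Each sample contributes a rank-deficient matrix to the Hessian, and in a homogeneous three-dimensional full space two moment tensor components remain invisible to one receiver for all time.

Known uniqueness theorems for elastic sources use data on a surface [2, 3]. Baldassari et al. [4] recover a location and a trace-free moment tensor from arbitrarily early data. They measure gravity on an open set, with a homogeneous body and a known time dependence. Qiu, Xu and Zhao [5] recover an acoustic point source, which may move, and its unknown intensity from four receivers. In seismology, far-field amplitudes along rays in one plane resolve at most five of the six moment tensor components [6, 7], and near-field terms have been used to obtain the sixth [8]. Single-station waveform inversions [9] and empirical distance estimates from the early P wave [10] are used in practice. We know of no uniqueness theorem for one receiver.

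We prove that one receiver on the free surface is enough, and that it need not wait for the S wave. Neither the origin time nor the shape of the time function has to be known. We then justify the design criterion of [1] for any number of receivers.

Two ingredients are borrowed. We represent the first arrival by the Cagniard–de Hoop method [11], integrating over horizontal directions in the manner of Willis [12]. We eliminate the time function by cross-convolution, as in blind channel identification [13]. The new step uses the analytic continuation of the first arrival. Its parity at infinity fixes the travel time, and a complex singularity produced by the Rayleigh pole fixes the position and the mechanism.

Section 2 sets up the problem. Section 3 states and proves the theorems, using three lemmas established in the appendices. Section 4 gives examples, and Section 5 concludes.

## 2. Seismic Source Inversion with One Receiver

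### 2.1. Deterministic source inversion

Let $d\in\{2,3\}$. The half-space $\{x_d<0\}$ consists of $L\ge1$ known homogeneous isotropic strata in welded contact. Stratum $j$ has density $\nu_j>0$, Lamé parameters $\lambda_j\geq 0$ and $\mu_j>0$, and wave speeds $c_{p,j}$ and $c_{s,j}$. The first $L-1$ strata have thicknesses $h_j>0$, and the last is unbounded. The displacement solves
$$
\nu\,\mathbf u_{tt}-\nabla\cdot\boldsymbol\sigma(\mathbf u)=S(t)\,M\,\nabla\delta(x-x_s),\qquad \boldsymbol\sigma(\mathbf u)e_d=0\ \text{ on }x_d=0 .
$$
Here $M$ is real and symmetric, and $x_s$ lies in stratum $L$, at distance $h_L>0$ below its top.

The receiver is at the origin. Let $r\ge0$ be its distance from the epicentre, and $n_0\in S^{d-2}$ the horizontal direction from the epicentre to the receiver (arbitrary if $r=0$). The record is
$$
u(t)=\mathbf u(t,0)=(G*S)(t),
$$
where $G$ is the response to $S=\delta$. By the energy estimate and local elliptic regularity, the Laplace transform $\hat G(s)$ is polynomially bounded in $|s|$ and $1/\operatorname{Re}s$ for $\operatorname{Re}s>0$. Thus $G$ is tempered.

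A distribution is *causal* if its support is bounded below, and its *onset* is the minimum of its support. We use two classical facts.

* **Titchmarsh's theorem.** The onset of a convolution of nonzero causal distributions is the sum of their onsets.
* **Support theorem.** A tempered causal distribution whose Laplace transform is $O(e^{-sb})$ as $s\to+\infty$ vanishes for $t<b$.

### 2.2. Plane waves and regular sources

For a horizontal slowness $\kappa$, set
$$
\eta_j=(c_{p,j}^{-2}-\kappa^2)^{1/2},\qquad \zeta_j=(c_{s,j}^{-2}-\kappa^2)^{1/2},\qquad \tau(\kappa)=\sum_{j=1}^Lh_j\eta_j .
$$
We take principal roots. Values on the real axis are limits from the upper half-plane $\mathbb H$. Put $q_0=1/\max_jc_{p,j}$ and $q_S=1/c_{s,1}$. The travel time of the direct P ray is
$$
t_0=\max_{|\kappa|\le q_0}\bigl(r\kappa+\tau(\kappa)\bigr).
$$

With $\gamma=q_S^2-2\kappa^2$, the Rayleigh function of the top stratum is $\mathcal R=\gamma^2+4\kappa^2\eta_1\zeta_1$. It has a simple zero $q_R>q_S$ [11].

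We normalize an upgoing P wave in stratum $j$ to have polarization $(\kappa,\eta_j)$. Let $\mathcal T_j(\kappa)$ be its transmission coefficient from stratum $j+1$ to stratum $j$.

Finally, let $\beta=(q_R^2-c_{p,L}^{-2})^{1/2}$ and $\xi_R=(q_Rn_0,-i\beta)$. Assumption A1 below gives $\beta>0$. We call $(x_s,M)$ **regular** if
$$
r>0\qquad\text{and}\qquad \xi_R^\top M\xi_R\ne0 .
$$
In coordinates with $n_0=e_1$, the second condition fails exactly when
$$
m_{1d}=0\qquad\text{and}\qquad q_R^2m_{11}=\beta^2m_{dd}. \tag{1}
$$

### 2.3. Expected information gain

The Bayesian model of [1] uses
$$
S(t)=\frac{\omega_s}{\sqrt{2\pi}}\,e^{-\omega_s^2(t-t_s)^2/2},\qquad \omega_s>0, \tag{2}
$$
which we take on the whole time axis. The parameter $\theta=(x_s,t_s,\omega_s,M)$ has $N_\theta=7$ components for $d=2$ and $N_\theta=11$ for $d=3$. Let the prior have a positive Lipschitz density $p_\Theta$ on a compact box $\Theta$ of admissible parameters.

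Fix $T>0$ and $N_R\ge1$ surface receivers. Each records at $N_t$ equidistant times in $[0,T]$, with independent $\mathcal N(0,C_\epsilon)$ errors and $C_\epsilon$ positive definite. Let $\mathbf g(\theta)$ collect the noise-free samples, each multiplied by $C_\epsilon^{-1/2}$.

The expected information gain $I$ is the mutual information between $\theta$ and the data. Its approximation in [1] is the prior mean of
$$
\hat D_{KL}(\theta)=\tfrac12\log\det H_1(\theta)-\tfrac{N_\theta}2\log(2\pi e)-\log p_\Theta(\theta),\qquad H_1=\nabla\mathbf g^\top\nabla\mathbf g .
$$

## 3. Determination of the Source

We make two assumptions on the medium throughout.

* *Assumption A1.* The top stratum has the least shear speed: $c_{s,1}\le c_{s,j}$ for all $j$.
* *Assumption A2.* Each $\mathcal T_j(q_R)$ is finite and nonzero.

Both hold for a homogeneous half-space. Section 4.1 verifies them for media that stiffen with depth. Since $\lambda_j\ge0$, A1 gives
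$$
q_S\ge\sqrt2/c_{p,j}\qquad\text{for all }j. \tag{3}
$$

### 3.1. Main results

A tilde marks quantities belonging to a second source in stratum $L$. This source is not assumed to be regular.

**Theorem 1.** *Let $(x_s,M)$ be regular, let $S\ne0$ and $\tilde S$ be causal distributions, and let $t_a$ be the onset of $u$. Suppose that $\tilde u=u$ on $(-\infty,t_a+\varepsilon)$ for some $\varepsilon>0$. Then, for some $C\neq0$,*
$$
\tilde x_s=x_s,\qquad \tilde M=CM,\qquad C\tilde S=S\ \text{ on }(-\infty,t_a-t_0+\varepsilon).
$$

A *double couple* is a tensor $M=b_1b_2^\top+b_2b_1^\top$ with nonzero orthogonal vectors $b_1,b_2$. Its nodal planes are $b_1^\perp$ and $b_2^\perp$.

**Theorem 2.** *Let $d=3$. A double couple is regular unless it lies directly beneath the receiver, or the vertical plane through source and receiver is a nodal plane. In these two cases the conclusion of Theorem 1 fails, even if the entire record is known.*

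The next result shows that a bounded number of terms of the ray series already distinguishes two sources. We write $X\wedge Y=(X_iY_j-X_jY_i)_{i<j}$.

**Theorem 3.** *There is an integer $K$, depending only on $d$ and $L$, with the following property. If $(x_s,M)$ is regular, $\tilde G\ne0$, and*
$$
\hat G(s)\wedge\hat{\tilde G}(s)=O\bigl(s^{-K}e^{-s(t_0+\tilde t_0)}\bigr)\qquad(s\to+\infty),
$$
*then $\tilde x_s=x_s$ and $\tilde M$ is a multiple of $M$.*

**Theorem 4.** *In the model (2), let $\theta$ be regular. No other parameter gives the same record on $[0,T]$, and the $N_\theta$ functions $\partial_{\theta_i}u(\cdot\,;\theta)$ are linearly independent on $[0,T]$.*

**Theorem 5.** *For every array of $N_R\ge1$ surface receivers there is $\alpha>0$ such that, as $N_t\to\infty$,*
$$
I=\int_\Theta\hat D_{KL}\,p_\Theta\,d\theta+O(N_t^{-\alpha})=\frac{N_\theta}2\log N_t+O(1).
$$
*If all of $\Theta$ is regular for one of the receivers, any $\alpha<1/2$ is admissible.*

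**Remark 1.** As sampling is refined, the advantage of any fixed array over one receiver therefore stays bounded. The free surface is essential. In a homogeneous three-dimensional full space, the quarter-turn argument of Appendix B applies about the source–receiver line, so one receiver gives $\operatorname{rank}H_1\le9$.

### 3.2. Proof of the main results

For a homogeneous real polynomial $a$ in $d$ variables, $p\in\mathbb C^{d-1}$ and $\kappa^2=p\cdot p$, define
$$
f_a(p)=a(p,\eta_L)\,w(\kappa)\,(2\zeta_1p,\ \gamma),\qquad
w=-\frac{\eta_1\prod_{j<L}\mathcal T_j}{(2\pi)^{d-1}\nu_Lc_{s,1}^2\,\eta_L\,\mathcal R},
$$
$$
E_a(s)=\int_{\mathbb R^{d-1}}f_a(ik)\,e^{-s(irn_0\cdot k+\tau(i|k|))}\,dk,\qquad s>0. \tag{4}
$$
We omit the subscript when $a(\xi)=\xi^\top M\xi$.

For $q>q_0$ put $t(q)=rq+\tau(q)$. Its imaginary part decreases strictly from $0$ to $-\infty$. Let $\Omega$ be the union of $(t_0,\infty)$ and all the horizontal rays
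$$
t(q)+(0,\infty),\qquad \overline{t(q)}+(0,\infty),\qquad q>q_0 .
$$
Since $t(q_0)<t_0$, this set is a domain containing a sector about $(t_0,\infty)$. The intersection of two such domains is connected. Statements about behaviour at $t(q)$ refer to approach along its horizontal ray.

**Lemma A.** *There are a holomorphic $F_a:\Omega\to\mathbb C^d$ and $\delta_0>0$ with the following properties.*

1. *$E_a(s)=\int_{t_0}^\infty e^{-st}F_a(t)\,dt$.*
2. *Near $t_0$, $F_a$ is $(t-t_0)^{(d-3)/2}$ times a holomorphic function.*
3. *For large $|t|$, $F_a$ is a convergent Laurent series with finitely many positive powers and with parity $(-1)^{d+\deg a}$.*
4. *On the real axis, extend these functions by zero to $t<t_0$. For $t<t_0+\delta_0$ we have $G=\partial_t^{d-1}F$. On the same interval, the derivative of $G$ in a direction $\dot x_s$ is $\partial_t^dF_b$, where $b=(\xi\cdot\dot x_s)\,\xi^\top M\xi$.*

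Put $\sigma=2-d/2$, $t_R=t(q_R)$, and $v(n)=(2\kappa\zeta_1n,\gamma)|_{\kappa=q_R}$. The horizontal part of $v(n)$ is a nonzero imaginary multiple of $n$. Its vertical part is real and nonzero.

**Lemma B.** *Assume $r>0$ in parts 1–3.*

1. *Near $t_R$ we have $F_a=(t-t_R)^{-\sigma}V+U$, with $U,V$ holomorphic and $V$ constant if $d=2$. Moreover $V(t_R)=c\,a(\xi_R)v(n_0)$, where $c\ne0$ depends only on the medium and $r$.*
2. *For $a=\xi^\top M\xi$, either $V\equiv0$ or $V$ vanishes at $t_R$ to order at most one.*
3. *If $M\ne0$, then $F$ fails to extend holomorphically to at least one of $t(q_R)$ and $t(q_S)$.*
4. *For every $r\ge0$, $F\equiv0$ implies $G=0$.*

If $V\not\equiv0$, we call $\sigma$ minus its order of vanishing the *order* of $F_a$ at $t_R$. A constant-coefficient differential operator of degree $m$ raises the order by exactly $m$.

**Lemma C.** *If $t_0=\tilde t_0$ and $r>\tilde r$, then $t(q^*)\in\tilde\Omega$ for every $q^*\ge q_S$.*

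**Proof of Theorem 1.** Choose coordinates with $n_0=e_1$.

*Step 1: elimination of the time functions.* By Lemmas A and B, $F\not\equiv0$ and $G$ has onset $t_0$. Hence $u\neq0$ and $\tilde G\ne0$. By Lemma B(4), $\tilde F\not\equiv0$, so $\tilde G$ has onset $\tilde t_0$.

For this step, translate $G,\tilde G,F,\tilde F,S,\tilde S$ to have onset zero. On $(-\infty,\varepsilon)$ we have $G*S=\tilde G*\tilde S$, and therefore
$$
S*(G_i*\tilde G_j-G_j*\tilde G_i)=0 .
$$
Titchmarsh's theorem and Lemma A(4) show that
$$
F_i*\tilde F_j-F_j*\tilde F_i \tag{5}
$$
vanishes for small $t$. By Lemma A(2), (5) is $t^{d-2}$ times a function analytic on $[0,\infty)$. It therefore vanishes identically. Taking Laplace transforms gives
$$
E\wedge\tilde E\equiv0 . \tag{6}
$$

*Step 2: continuation in $s$.* Rotate the unbounded part of the ray in Lemma A(1), using the Laurent series of $F$. This continues $E$ to the Riemann surface of $\log s$. One turn about $s=0$ adds the entire function
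$$
B(s)=-\oint_{|t|=R}e^{-st}F(t)\,dt ,
$$
where $R$ is large and $F$ stands for its Laurent series. By Lemma A(3), $B$ has parity $(-1)^{d+1}$. A component $B_j$ vanishes identically only if $F_j$ is a polynomial. Since $F_1$ and $F_d$ are singular at $t_R$, both $B_1$ and $B_d$ are nonzero.

A small rotation of the whole ray and Watson's lemma give, for each nonzero component,
$$
E_j(s)=c_j\,s^{-(d-1)/2-m_j}e^{-st_0}\bigl(1+O(1/s)\bigr),\qquad c_j\ne0,\quad m_j\in\mathbb N_0, \tag{7}
$$
uniformly in $\operatorname{Re}s\ge0$. The continuation, the parity and (7) also hold for $\tilde E$.

We use the following observation twice.

> $(*)$ Let $\Lambda$ be even and meromorphic in $\mathbb C$. Suppose $\Lambda(s)\sim cs^me^{-s\ell}$ uniformly in $\operatorname{Re}s\ge0$, with $c\ne0$, $m\in\mathbb Z$ and $\ell\in\mathbb R$. Then $\ell=0$ and $\Lambda$ is rational.

Indeed, $\Lambda(i\omega)=\Lambda(-i\omega)$ forces $e^{2i\omega\ell}$ to converge as $\omega\to\infty$, so $\ell=0$. Evenness then gives polynomial growth in a full neighbourhood of infinity.

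We claim that $E\wedge B\not\equiv0$. Otherwise $E_1/E_d=B_1/B_d$ is even and meromorphic. By $(*)$ it is a ratio $P/Q$ of polynomials. These can be taken real, because $E$ is real for $s>0$. Then $Q(\partial_t)F_1=P(\partial_t)F_d$ in $\Omega$. Both components have order $\sigma$ at $t_R$, so $\deg P=\deg Q$ and $v_1/v_d$ is real. But $v_1/v_d$ is imaginary and nonzero. This proves the claim.

*Step 3: the travel time.* By (6), $\tilde E=\Lambda E$ with $\Lambda=\tilde E_d/E_d\not\equiv0$. Continuing (6) around the origin gives $(E+kB)\wedge(\tilde E+k\tilde B)=0$ for every integer $k$. The coefficients of $k$ and $k^2$ yield
$$
E\wedge(\tilde B-\Lambda B)=0,\qquad B\wedge(\tilde B-\Lambda B)=0 .
$$
Since $E\wedge B\not\equiv0$, we get $\tilde B=\Lambda B$. Thus $\Lambda$ is even and meromorphic in $\mathbb C$. By (7) and $(*)$, $\tilde t_0=t_0$ and $\Lambda=P/Q$, where $P,Q$ are nonzero real polynomials and $\deg P-\deg Q$ is even. Consequently,
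$$
Q(\partial_t)\tilde F=P(\partial_t)F\qquad\text{in }\Omega\cap\tilde\Omega . \tag{8}
$$

*Step 4: distance and depth.* Suppose $r>\tilde r$. By Lemmas B(3) and C, $F$ is singular at a point of $\tilde\Omega$. Near that point, (8) is a constant-coefficient equation for $F$ with holomorphic forcing. Hence $F$ extends holomorphically, a contradiction. The same argument with the sources exchanged excludes $\tilde r>r$.

Thus $\tilde r=r$. Since $t_0$ is strictly increasing in $h_L$, the depths agree too, and $\tilde t_R=t_R$.

*Step 5: azimuth and mechanism.* By (8), $\tilde F$ is singular at $t_R$, with order $\sigma+\deg P-\deg Q$. Lemma B(2) allows only the orders $\sigma$ and $\sigma-1$. The difference of degrees is even, so it is zero. Hence $\Lambda=C+O(s^{-2})$ at infinity, with $C\ne0$ real.

The leading singularities in (8) show that $v(\tilde n_0)$ is parallel to $v(n_0)$. Therefore $\tilde n_0=n_0$ and $\tilde x_s=x_s$.

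Now $\tilde F-CF$ is the function associated with $\tilde M-CM$, and
$$
Q(\partial_t)(\tilde F-CF)=(P-CQ)(\partial_t)F,\qquad \deg(P-CQ)\le\deg Q-2 .
$$
If $P\ne CQ$, then $\tilde F-CF$ is singular at $t_R$ with order at most $\sigma-2$, contrary to Lemma B(2). Hence $\Lambda\equiv C$ and $\tilde F=CF$. Lemma B(3) gives $\tilde M=CM$.

Finally, $G*(S-C\tilde S)$ vanishes for $t<t_a+\varepsilon$. Titchmarsh's theorem gives the assertion about $S$. $\square$

**Proof of Theorem 2.** Let $r>0$ and $n_0=e_1$. Condition (1) says that the restriction of $M$ to $\operatorname{span}(e_1,e_3)$ is a multiple of $\operatorname{diag}(\beta^2,q_R^2)$. The form $2(b_1\cdot\xi)(b_2\cdot\xi)$ is not definite on any plane. So (1) holds exactly when this restriction is zero, that is, when $b_1$ or $b_2$ is parallel to $e_2$.

In that case the reflection $x_2\mapsto-x_2$ reverses $M$, so $G=G_2e_2$. Move the source within the same vertical half-plane. Then $\tilde G=\tilde G_2e_2\neq0$.

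By Lemma A, translation, scaling, and differentiation or integration reduce $\tilde G_2$ to $\delta+\phi_1+\phi_2$. Here $\phi_1$ is a bounded function supported in $[0,\infty)$, and $\phi_2$ is supported in $[c,\infty)$ for some $c>0$. The Volterra series inverts $\delta+\phi_1$, and a locally finite Neumann series accounts for $\phi_2$. Thus $\tilde G_2$ has a causal convolution inverse, and $\tilde S=S*G_2*\tilde G_2^{-1}$ reproduces the entire record.

If $r=0$, every trace-free horizontal tensor has $G=0$, by Appendix B. Any such tensor can be added to $M$. $\square$

**Proof of Theorem 3.** Laplace's method at the saddle point $p_0$ of Appendix A gives
$$
E(s)\sim c\,s^{-(d-1)/2}e^{-st_0}\sum_{m\ge0}W_ms^{-m},\qquad c\ne0 .
$$
Each $W_m$ is a universal polynomial in the derivatives at $p_0$ of $f$ and the phase, and in the reciprocal of the Hessian determinant of the phase.

All these derivatives are polynomials in one finite list of quantities. The list consists of the material constants and their reciprocals, the $h_j$, $M$, $p_0$, and the values at $p_0$ of $\eta_j^{\pm1}$, $\zeta_j^{\pm1}$, $\mathcal R^{-1}$ and the reciprocal interface determinants.

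The coefficients of $\sum W_ms^{-m}\wedge\sum\tilde W_ms^{-m}$ are therefore fixed polynomials in finitely many variables, depending only on $d$ and $L$. By Hilbert's basis theorem, finitely many of them generate the ideal of all. For $K$ large enough, the hypothesis makes these generators vanish, so every coefficient vanishes.

By Watson's lemma, the analytic function (5) then has zero Taylor series. This gives (6), and Steps 2–5 above apply. $\square$

**Proof of Theorem 4.** We first show that $u$ is jointly analytic in $(t,\theta)$. By reciprocity, $\hat G$ solves
$$
(\Delta-s^2c_{p,L}^{-2})(\Delta-s^2c_{s,L}^{-2})\hat G=0
$$
in the variable $x_s$. With an extra variable $y$, the function $e^{isy}\hat G$ solves a constant-coefficient elliptic equation independent of $s$. Hence $\hat G$ extends locally to a fixed complex neighbourhood in $x_s$, with bound $Ce^{C|s|}$ on $\operatorname{Re}s=1$. The factor $\hat S=\exp(-st_s+s^2/(2\omega_s^2))$ has Gaussian decay on this line. Laplace inversion gives the analyticity.

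Equal records on $[0,T]$ are therefore equal for all $t$, and so are their transforms. If $\omega_s\ne\tilde\omega_s$, one impulse response has transform $O(e^{-cs^2})$ as $s\to+\infty$. It then vanishes, and so does the other, which is impossible. Thus $G*\delta_{t_s}=\tilde G*\delta_{\tilde t_s}$, and Theorem 1 gives $\tilde\theta=\theta$.

Next, suppose that the derivative of $u$ in a direction $(\dot x_s,\dot t_s,\dot\omega_s,\dot M)$ vanishes on $[0,T]$, hence for all $t$. Write $F^A$ for the function associated with a tensor $A$. Dividing the transformed identity by $\hat S$ and using Lemma A(4) gives
$$
\partial_tF_b+F^{\dot M}=\dot t_s\,\partial_tF+\dot\omega_s\omega_s^{-3}\,\partial_t^2F\qquad\text{in }\Omega .
$$
At infinity, $\partial_tF$ has parity opposite to all the other terms, so $\dot t_s=0$. At $t_R$, only the last term can have order $\sigma+2$, so $\dot\omega_s=0$. The terms of order $\sigma+1$ then give $\xi_R\cdot\dot x_s=0$. Taking real and imaginary parts shows that $\dot x_s$ has no radial or vertical component.

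For $d=3$ there remains the possibility $\dot x_s=\chi Jx_s$, where $J$ generates rotations about the vertical axis. Rotational invariance gives $\partial_tF_b+\chi F^{[J,M]}=\chi JF$, so
$$
\chi JF+F^{\dot M-\chi[J,M]}=0 .
$$
The coefficients of $(t-t_R)^{-\sigma}$ in these two terms are multiples of the independent vectors $Jv(n_0)$ and $v(n_0)$. Regularity forces $\chi=0$.

In both dimensions we now have $\dot x_s=0$ and $F^{\dot M}=0$. Lemma B(3) gives $\dot M=0$. $\square$

**Proof of Theorem 5.** For nonsingular models, expansions of this type are classical [14]. Here the sources that are not regular must also be controlled.

Write $N=N_t$ and $X=\mathbf g(\tilde\theta)-\mathbf g(\theta)$, and let $Z$ be a standard Gaussian vector. Then $I=\int\mathcal D\,p_\Theta\,d\theta$, where
$$
\mathcal D(\theta)=-\mathbb E\log\int_\Theta e^{Z\cdot X-|X|^2/2}\,p_\Theta(\tilde\theta)\,d\tilde\theta . \tag{9}
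$$
Each derivative of $\mathbf g$ has norm $O(\sqrt N)$. We have $0\le\mathcal D\le C\log N$. The lower bound holds because $\mathcal D$ is a Kullback–Leibler divergence. For the upper bound, restrict the integral to $|\tilde\theta-\theta|\le N^{-1/2}$ and use Jensen's inequality.

*A lower bound for $X$.* For the first receiver, $\varrho(\theta)=r^4|\xi_R^\top M\xi_R|^2$ is a polynomial that vanishes exactly at the sources that are not regular. Consider the analytic function
$$
\mathcal E(\theta,z,\ell)=\int_0^T\Bigl|\int_0^1\partial_zu(t;\theta+y\ell z)\,dy\Bigr|^2dt
$$
on the compact set where $|z|=1$, $\ell\ge0$, and $\theta,\theta+\ell z\in\Theta$. By Theorem 4, $\mathcal E=0$ implies $\varrho=0$.

For analytic functions on a compact semianalytic set, this inclusion of zero sets implies $\mathcal E\ge c\varrho^m$ for some $c,m>0$. This is Łojasiewicz's inequality [15]. Comparing the time integral with its Riemann sum gives
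$$
|X|^2\ge\bigl(cN\varrho(\theta)^m-C\bigr)|\tilde\theta-\theta|^2\qquad(\theta,\tilde\theta\in\Theta). \tag{10}
$$

*The main part of $\Theta$.* Fix $0<\epsilon<1/18$. Let $\Theta_N$ be the set where $\varrho^m\ge N^{-\epsilon}$ and $\operatorname{dist}(\theta,\partial\Theta)\ge N^{3\epsilon-1/2}$.

Put $W=N^{-1/2}Z\cdot\mathbf g$ and $Y=\|W\|_{C^2(\Theta)}$. By Sobolev embedding, every moment of $Y$ is bounded uniformly in $N$. The logarithm in (9) is $O(N+\sqrt NY)$, so the event $Y>N^\epsilon$ contributes $O(N^{-1})$.

Let $\theta\in\Theta_N$, $Y\le N^\epsilon$ and $z=\sqrt N(\tilde\theta-\theta)$. For $|z|\le N^{3\epsilon}$, the exponent in (9) equals
$$
\nabla W(\theta)\cdot z-\frac{z^\top H_1z}{2N}+O(N^{9\epsilon-1/2}).
$$
For larger $|z|$, (10) bounds both the exponent and this quadratic expression by $-cN^{-\epsilon}|z|^2$, so the tails are negligible. The integral in (9) therefore equals
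$$
p_\Theta(\theta)(2\pi)^{N_\theta/2}(\det H_1)^{-1/2}\exp\bigl(\tfrac N2\nabla W^\top H_1^{-1}\nabla W\bigr)\bigl(1+O(N^{9\epsilon-1/2})\bigr).
$$
Since $\sqrt N\nabla W\sim\mathcal N(0,H_1)$, we obtain $\mathcal D=\hat D_{KL}+O(N^{9\epsilon-1/2})$ uniformly on $\Theta_N$.

*The remainder.* Near each point, a nonzero analytic function has a directional derivative of some order that is bounded away from zero. Van der Corput's sublevel estimate then bounds by $Cy^c$ the measure of the subset of $\Theta$ where its modulus is below $y$. Applied to $\varrho$, this gives $|\Theta\setminus\Theta_N|=O(N^{-c'})$ for some $c'>0$.

The same sublevel bound holds for $\det(H_1/N)$, uniformly for large $N$. Indeed, this function converges with all derivatives to an analytic limit, which is nonzero by Theorem 4. It follows that $\log\det(H_1/N)$ is bounded in $L^1(\Theta)$, and that
$$
\int_{\Theta\setminus\Theta_N}\bigl(\mathcal D+|\hat D_{KL}|\bigr)\,d\theta=O\bigl(|\Theta\setminus\Theta_N|\log N+N^{-1}\bigr).
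$$
This proves both expansions. If $\varrho>0$ on $\Theta$, then $|\Theta\setminus\Theta_N|=O(N^{3\epsilon-1/2})$, and taking $\epsilon$ small gives any $\alpha<1/2$. $\square$

## 4. Examples

### 4.1. Layer over a half-space

Assumption A2 holds whenever $\mu_j$ and $c_{s,j}$ are nondecreasing with depth and the top stratum has strictly the least Rayleigh speed.

To see this, note that the numerator of $\mathcal T_j$ is, apart from nonzero factors [11, Ch. 5],
$$
\nu_{j+1}\zeta_j+\nu_j\zeta_{j+1}+2(\mu_{j+1}-\mu_j)\kappa^2(\zeta_{j+1}-\zeta_j).
$$
At $q_R$ this is $-i$ times a positive number.

A zero of the denominator at $q_R$ would give an interface wave of speed $1/q_R$. At unit wavenumber, the Rayleigh quotient in each adjoining half-space is at least its squared Rayleigh speed. The wave would therefore vanish on the lower side. Its Cauchy data would then be zero, so it would vanish on both sides.

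The model problem of [1] has $(\nu,c_p,c_s)=(2600,4000,2000)$ over $(2700,6000,3464)$ and satisfies these conditions. Here $1/q_R\approx1865$. For $d=2$ and $r>0$, the only excluded tensors are the multiples of one tensor, approximately $\operatorname{diag}(0.903,1)$.

The prior of [1] has $m_{12}>0$ and $|x_{1s}|\le1000$. If its depth range is kept any positive distance below the interface, Theorem 5 applies to any single receiver. It holds with every $\alpha<1/2$ when the receiver has $|x_1|>1000$.

### 4.2. An exceptional source

Failure of regularity can cause ambiguity even when the motion is not purely transverse. Let $d=3$, $r>0$, $n_0=e_1$ and
$$
\xi^\top M\xi=m_{22}\xi_2^2+2m_{12}\xi_1\xi_2,\qquad m_{12}m_{22}\ne0 .
$$
Terms odd in $k_2$ drop out of (4), so the horizontal part of $E$ is parallel to $(m_{22},2m_{12})$. Reflect the source in the vertical plane through the receiver that contains this vector. The position changes, but $F$ and the early record do not.

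## 5. Conclusion

In a known layered half-space satisfying A1 and A2, the beginning of the P wave at one surface receiver determines every regular point source in the bottom stratum. For the Gaussian source model, further receivers change only the constant term of the expected information gain. The results do not estimate the noise amplification for short records, and the constants $K$ and, in general, $\alpha$ are not explicit. Sources inside a layer, where a head wave may arrive first, are not covered.

## Appendix A.

This appendix proves Lemma A.

*Scattering coefficients.* Consider plane waves $e^{-s(p\cdot x'\pm\eta x_d)}$ and $e^{-s(p\cdot x'\pm\zeta x_d)}$. We use the P polarizations $(p,\pm\eta)$ and the S polarizations $(\zeta e_i,\mp p_i)$, $i<d$. At an interface or at the free surface, the outgoing amplitudes solve a linear system whose entries are polynomial in $p,\eta_j,\zeta_j$. By rotational invariance, its determinant is a function of $\kappa$.

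This determinant has no zero in $\mathbb H\cup(-q_0,q_0)$. A zero would give a nonzero solution $e^{-s\kappa x_1}\phi(x_d)$ with only outgoing waves, which we exclude in two cases.

* For $\kappa\in\mathbb H$, take $s=i/\kappa$. Then $\operatorname{Re}s>0$ and $\phi$ decays. It is an eigenfunction of a nonnegative operator with eigenvalue $-s^2\notin[0,\infty)$, which is impossible.
* For real $|\kappa|<q_0$, take $s=1$ and test the equation with $e^{\kappa x_1}\bar\phi$. The real part gives $\int\nu(1-\kappa^2c_p^2)|\phi|^2\le0$, so $\phi=0$.

The determinant is meromorphic at infinity in each half-plane, and $|\operatorname{Re}\sqrt{p\cdot p}|\le|\operatorname{Re}p|$. Hence all scattering coefficients are holomorphic and polynomially bounded on each tube $|\operatorname{Re}p|\le q<q_0$.

*The direct wave.* The P part of the full-space field is $\nu_L^{-1}s^{-2}\nabla(M:\nabla^2)\Gamma$, where $\Gamma$ is the fundamental solution of $s^2c_{p,L}^{-2}-\Delta$ centred at $x_s$. Above the source it equals
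$$
-\frac{s^{d-1}}{2\nu_L(2\pi)^{d-1}}\int_{\mathbb R^{d-1}}\frac{(\xi^\top M\xi)\,\xi}{\eta_L}\,e^{-s\xi\cdot(x-x_s)}\,dk,\qquad \xi=(ik,\eta_L).
$$
An incident P wave with polarization $(p,\eta_1)$ produces the surface displacement
$$
\frac{2\eta_1}{c_{s,1}^2\mathcal R}\,(2\zeta_1p,\gamma).
$$
The wave transmitted as P through every interface therefore contributes $s^{d-1}E(s)$ to $\hat G$.

*The other waves.* Expand $\hat G$ in multiply reflected and converted waves. Let $\kappa_0\in[0,q_0)$ be the maximizer defining $t_0$, and put $p_0=\kappa_0n_0$. Shift each integral to $p=p_0+ik$. On this contour,
$$
\operatorname{Re}\eta_j\ge\bigl(\eta_j(\kappa_0)^2+|k|^2\bigr)^{1/2}, \tag{11}
$$
and likewise for $\zeta_j$.

Every other wave has an S leg or crosses some layer more than once. If it makes $m$ layer crossings, the real part of its phase is thus at least $t_0+2\delta_0+c(m+1)(1+|k|)$, for some $\delta_0,c>0$. The amplitudes of all such waves sum in modulus to at most $s^{d-1}(C(1+|k|))^{C(m+1)}$. The series converges for large $s$, and
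$$
\hat G(s)=s^{d-1}E(s)+O(e^{-s(t_0+\delta_0)}). \tag{12}
$$
Differentiation in $x_s$ multiplies the direct wave by $s\,\xi\cdot\dot x_s$ and every other wave by $O(s(1+|k|))$. So (12) may be differentiated, with main term $s^dE_b$.

*The onset.* The phase of $E_a$ has a nondegenerate saddle at $p_0$. By (11), its real part on the shifted contour has a strict global minimum there. The holomorphic Morse lemma and a local deformation give, after decreasing $\delta_0$,
$$
E_a(s)=\int_{|y|^2<\delta_0}e^{-s(t_0+|y|^2)}\phi(y)\,dy+O(e^{-s(t_0+\delta_0)}), \tag{13}
$$
with $y\in\mathbb R^{d-1}$ and $\phi$ analytic. In polar coordinates, this integral is the Laplace transform of $(t-t_0)^{(d-3)/2}$ times an analytic function on $[t_0,t_0+\delta_0)$.

*The continuation.* For $n\in S^{d-2}$ put $\Phi_n(\kappa)=r(n_0\cdot n)\kappa+\tau(\kappa)$. Since $\operatorname{Im}(\kappa/\eta_j)>0$ on $\mathbb H$, we have $\operatorname{Im}\Phi_n'<0$ there. Integration along segments shows that $\Phi_n$ is injective on $\mathbb H$.

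The map $\Phi_n$ is proper on $\overline{\mathbb H}$, so the boundary of $\Phi_n(\mathbb H)$ lies in $\Phi_n(\mathbb R)$. This curve misses $\Omega$. Indeed, $\Phi_n\le t_0$ on $[-q_0,q_0]$, and for $q>q_0$,
$$
\Phi_n(q)=t(q)-rq(1-n_0\cdot n),\qquad \Phi_n(-q)=\overline{t(q)}-rq(1+n_0\cdot n). \tag{14}
$$
At infinity, $\Phi_n(\kappa)\sim(r\,n_0\cdot n-i\sum h_j)\kappa$, so the image contains all large positive $t$. By connectedness it contains $\Omega$.

Let $\kappa(t,n)$ be the inverse of $\Phi_n$, and define
$$
F_a(t)=i^{1-d}\int_{S^{d-2}}f_a(\kappa n)\,\kappa^{d-2}\,\partial_t\kappa\;dn,\qquad t\in\Omega. \tag{15}
$$
For $d=2$ the integral is a sum over $n=\pm1$.

Write (4) in polar coordinates, with $\kappa\in[0,i\infty)$. For each $n$, deform this ray to the Cagniard path. That path follows the real axis from $0$ to the maximizer of $\Phi_n$ in $(-q_0,q_0)$, and then the curve in $\mathbb H$ on which $\Phi_n$ is real and increasing.

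This expresses $E_a$ as the Laplace transform of a tempered causal measure whose density on $(t_0,\infty)$ is (15). By (13) and the support theorem, the measure vanishes on $(-\infty,t_0]$ and has the asserted form near $t_0$. This proves parts 1 and 2. Part 4 follows from (12) and the support theorem.

*Parity.* For large $\kappa\in\mathbb H$, each $\eta_j$ and $\zeta_j$ is an odd Laurent series of the form $-i\kappa(1-c^{-2}\kappa^{-2})^{1/2}$. Hence $\Phi_n$ and its inverse are odd Laurent series, convergent uniformly in $n$.

Reversing the signs of $\kappa$ and all $\eta_j,\zeta_j$ reverses the displacement equations at an interface and preserves the traction equations. So each $\mathcal T_j$ is an even series, as are $w$, $\kappa\zeta_1$ and $\gamma$. Part 3 now follows from (15). $\square$

## Appendix B.

This appendix proves Lemma B. Let $r>0$ and $q\ge q_S$.

For $n\ne n_0$, the ray $\Phi_n(q)+(0,\infty)$ misses $\Phi_n(\mathbb R)$ and meets $\Omega$. By (14) it contains $t(q)$, so $t(q)\in\Phi_n(\mathbb H)$. Directions bounded away from $n_0$ therefore contribute to (15) a function holomorphic at $t(q)$.

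By (3), $\Phi_n$ continues holomorphically across $q$, with $\operatorname{Im}\Phi_n'(q)<0$. Near $(t(q),n_0)$ we thus have
$$
\kappa(t,n)-q=(t-\Phi_n(q))\times\text{a nonvanishing analytic function}. \tag{16}
$$

*Part 1.* By A1 and A2, $w$ is meromorphic at $q_R$ with a simple pole. Residues are invariant under the change of variable (16), so
$$
F_a(t)=c_1\int_{S^{d-2}}\frac{a(q_Rn,-i\beta)\,v(n)}{t-t_R+rq_R(1-n_0\cdot n)}\,dn+\text{holomorphic},
$$
where $c_1\ne0$ depends only on the medium. This settles $d=2$.

For $d=3$, take $n_0=e_1$ and $n=(\cos\psi,\sin\psi)$. The even part of the numerator is a vector polynomial $\Pi(\cos\psi)$. With $y=1+(t-t_R)/(rq_R)$, the integral equals
$$
\frac{2\pi}{rq_R}\,\frac{\Pi(y)}{\sqrt{y^2-1}}+\text{a polynomial in }y .
$$
Since $\Pi(1)=a(\xi_R)v(n_0)$, part 1 follows.

*Part 2.* Put $M^*=\operatorname{diag}(\beta^2,\dots,\beta^2,q_R^2)$. For this tensor,
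$$
a(\kappa n,\eta_L)=c_{p,L}^{-2}(q_R^2-\kappa^2), \tag{17}
$$
so $V\equiv0$. If $d=2$, condition (1) shows that $V=0$ only for multiples of $M^*$.

Let $d=3$, and suppose that $V$ vanishes to second order. Then $\Pi(\cos\psi)=O(\psi^4)$. Write $A(\psi)=a(q_Rn,-i\beta)$. The vertical component gives $A(0)=A''(0)=0$, and the transverse component gives $A'(0)=0$.

Since $M$ is real, $A(0)=0$ is (1), and $A'(0)=0$ gives $m_{12}=m_{23}=0$. Then $A''(0)=0$ gives $m_{22}=m_{11}$. So $M$ is a multiple of $M^*$, and $V\equiv0$.

*Part 3.* By the above, only $M=M^*$ remains. By (17), the radial and vertical components of $f(\kappa n)$ have the forms $\phi_1(\kappa)\,n_0\cdot n$ and $\phi_d(\kappa)$. Both $\phi_1$ and $\phi_d$ are nonzero meromorphic functions of $(\kappa-q_S)^{1/2}$. Their ratio $2\kappa\zeta_1/\gamma$ is branched at $q_S$, so one of them is branched.

In the expansion of that function, let $\rho$ be the least exponent that occurs and is not a nonnegative integer. Put
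$$
t=t(q_S)+\epsilon,\qquad z=\epsilon+rq_S(1-n_0\cdot n)>0 .
$$
By (16), for large $m$ the $m$-th $t$-derivative of the corresponding integrand in (15) is
$$
c(n)\,z^{\rho-m}\bigl(1+O(z^{1/2})\bigr)
$$
near $n_0$, with $c$ continuous and $c(n_0)\ne0$. Its integral is unbounded as $\epsilon\downarrow0$. Hence $F$ is singular at $t(q_S)$.

*Part 4.* For $r>0$ this follows from part 3. Let $r=0$ and $E\equiv0$. Since $\tau(i|k|)$ is strictly increasing in $|k|$, uniqueness of the Laplace transform shows that $f(\kappa n)$ has mean zero over $n$. The horizontal components give $m_{jd}=0$ for $j<d$. The vertical component gives
$$
\frac{\kappa^2}{d-1}\sum_{j<d}m_{jj}+\eta_L^2m_{dd}\equiv0 .
$$
Thus $M$ is horizontal and trace-free.

For $d=2$ this means $M=0$. For $d=3$, the quarter-turn $R$ about the vertical axis satisfies $RMR^\top=-M$. Hence $RG=-G$. Since $-1$ is not an eigenvalue of $R$, we get $G=0$. $\square$

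## Appendix C.

This appendix proves Lemma C. The travel time $t_0(r,h_L)$ increases strictly in each variable, so $H=\tilde h_L-h_L>0$.

The direct ray from the deeper source passes the depth of the shallower one at some epicentral distance $r_1\le\tilde r$. Put $\ell=((\tilde r-r_1)^2+H^2)^{1/2}$. Since $\partial_rt_0\le1/c_{p,L}$,
$$
t_0(r_1,h_L)+\frac{\ell}{c_{p,L}}=\tilde t_0=t_0\le t_0(r_1,h_L)+\frac{r-r_1}{c_{p,L}} .
$$
Therefore
$$
r\ge r_1+\ell\ge(\tilde r^2+H^2)^{1/2}. \tag{18}
$$

Write $b=-\operatorname{Im}\tau$, so that $\tilde b=b+H|\operatorname{Im}\eta_L|$ on $(q_0,\infty)$. Choose $q$ with $\tilde b(q)=b(q^*)$. Then $q<q^*$. By (3), $\operatorname{Re}t(q^*)=rq^*$, so we must prove
$$
\tilde rq+\operatorname{Re}\tilde\tau(q)<rq^* . \tag{19}
$$
This is immediate if no $\eta_j(q)$ is real and positive.

Otherwise (3) gives $\sqrt2\,q\le q^*$. Also
$$
H|\operatorname{Im}\eta_L(q)|=b(q^*)-b(q)>0,
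$$
so $\eta_L(q)$ is imaginary, with modulus less than $q$. For every $j$ with $\eta_j(q)$ real, (3) gives $\eta_j(q)\le1/c_{p,j}\le|\eta_j(q^*)|$. Such a stratum contributes $h_j|\eta_j(q^*)|$ to $b(q^*)-b(q)$, and the other strata contribute nonnegative amounts. Hence
$$
\operatorname{Re}\tilde\tau(q)\le b(q^*)-b(q)<qH .
$$
By (18), the left side of (19) is less than $q(\tilde r+H)\le\sqrt2\,qr\le q^*r$. $\square$
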